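\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\submin}{\textsc{Robust-SubMin}}
\newcommand{\scsc}{\textsc{Robust-scsc}}
\newcommand{\scsk}{\textsc{Robust-scsk}}

\title{Robust Submodular Minimization and Cover at the $\sqrt{n/\log n}$ Threshold, for Any Number of Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust submodular minimization asks for a feasible set whose largest cost under $l$ monotone submodular functions is as small as possible. On a ground set of size $n$, we give a randomized polynomial-time $O(\sqrt{n/\log n})$-approximation, for every $l$, under cardinality, knapsack, matroid base, spanning tree and edge cover constraints. For the first three this is optimal, since it matches the value oracle lower bound for a \emph{single} function. The factors obtained by Iyer (2019) exceed ours by $\log^{3/2}n$ times a term that grows with $l$. We also treat the robust cover and knapsack problems with $k$ submodular utilities and accuracy $1-\epsilon$. With $\Lambda=1+\log(k/\epsilon)$, we reduce the factor from $O(\sqrt{n\Lambda}\log n)$ to $O(\sqrt{n\Lambda\log(e\Lambda)/\log n})$, which is optimal for fixed $k$ and $\epsilon$. The main tool is a rounding of the Lov\'asz extension that applies each threshold to a different random sample and controls all $l$ costs at once.
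\end{abstract}

\section{Introduction}

Costs with economies of scale and utilities with diminishing returns are both described by submodular functions. Let $V$ be a set of $n$ elements, and write $f(T\mid S)=f(S\cup T)-f(S)$. We call $f:2^V\to\mathbb R$ a \emph{polymatroid function} if it is normalized, monotone and submodular. That is, $f(\emptyset)=0$ and $f(e\mid S)\ge f(e\mid S')\ge0$ for all $e\in V$ and $S\subseteq S'$.

Take polymatroid costs $f_1,\dots,f_l$ and utilities $g_1,\dots,g_k$, and put $F=\max_i f_i$. We consider three problems introduced by Iyer~\cite{iyer19,iyer20}:
\begin{align*}
&\text{\submin:} && \min\{F(X): X\in\mathcal C\},\\
&\text{\scsc:} && \min\{F(X): g_j(X)\ge c_j \text{ for all } j\},\\
&\text{\scsk:} && \max\{\textstyle\min_j g_j(X): f_i(X)\le b_i \text{ for all } i\}.
\end{align*}
Here $\mathcal C$ is a family of feasible sets. Iyer leaves open the gap between his approximation and hardness bounds. We close this gap for the basic covering constraints, where the best worst-case factor for arbitrary $l$ turns out to have the same order as for $l=1$.

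\subsection{Motivating Applications}

\paragraph{Data subset selection.} In~\cite{iyer19}, each $f_i$ measures the vocabulary of a speech corpus under one perturbation of the data. Requiring a given number of utterances is a cardinality constraint, and requiring a given total duration is a knapsack constraint.

\paragraph{Summarization with several queries.} Here each query contributes one cost, and a single utility measures how well the summary represents the collection~\cite{iyer19}. Thus $k=1$ while $l$ may be large. In this regime our factor is optimal for every fixed accuracy.

\subsection{Related Work}

\noindent\textbf{One submodular cost:} Goemans et al.~\cite{ghim} approximate a polymatroid function within $O(\sqrt n\log n)$ by the square root of a modular function. This ellipsoidal approximation underlies the worst-case bounds of Iyer and Bilmes~\cite{ib} for $k=l=1$. For the constraint $|X|\ge c$, Svitkina and Fleischer~\cite{sf} rule out a factor $o(\sqrt{n/\log n})$. They achieve $5\sqrt{n/\log n}$ if $c/2$ elements may be returned. Abboud and Schwartz~\cite{as} recently found the same threshold for submodular linear ordering. Graph and covering constraints are studied in~\cite{goel,in}.

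\smallskip\noindent\textbf{Several costs or utilities:} Several utilities with one modular cost are treated in~\cite{krause,bck}. For several submodular costs, the best published bounds that we know are those of~\cite{iyer19,iyer20}. The ones in Table~\ref{tab} replace each $f_i$ by its ellipsoidal approximation and then solve a robust modular problem. The bicriteria bound also uses the rounding of Kulik et al.~\cite{kst}, which is designed for constant $l$.

\smallskip\noindent\textbf{Techniques that we borrow:} The idea of sampling until the overlap with the optimum is unusually large is due to Svitkina and Fleischer~\cite{sf}. Threshold rounding of the Lov\'asz extension appears in~\cite{in,iyer19}. Buying the large coordinates of a relaxation and then counting the remaining elements is used for robust paths in~\cite{kz}. We also use exponential potentials for many packing constraints~\cite{young,ag}, greedy covering and truncation~\cite{wolsey,krause}, the regret bound for lazy projection~\cite{zink,nest}, and the stability of regularized optimizers~\cite{be}.

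\subsection{Our Contributions}

\begin{itemize}
\item \submin: Theorem~\ref{thm:min} gives the factor $O(\sqrt{n/\log n})$ for every $l$, with the constraint satisfied exactly. It also gives the optimal trade-off between the factor and the number of queries, for up to $\exp(n^{1/250})$ queries.
\item \scsc{} and \scsk: Theorem~\ref{thm:cover} improves the worst-case factors of the most general theorem of~\cite{iyer19}, in time polynomial in both $k$ and $l$.
\item Both results rest on a new rounding procedure (Section~\ref{sec:core}). An algorithm for one cost, applied to weighted averages of the $f_i$, only controls each cost in expectation. Our procedure produces a single set that is cheap for all of them.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
Constraint & Ellipsoidal bound of~\cite{iyer19} & This paper\\ \hline
Cardinality & $\sqrt{n\log l/\log\log l}\,\log n$ & $\sqrt{n/\log n}$ (optimal)\\
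Knapsack, matroid bases & $\sqrt{nl}\,\log n$ & $\sqrt{n/\log n}$ (optimal)\\
Spanning trees & $\sqrt{n\min(l,\log n)}\,\log n$ & $\sqrt{n/\log n}$\\
Edge covers & $\sqrt{nl}\,\log n$ & $\sqrt{n/\log n}$\\
\textsc{scsc}, \textsc{scsk} with accuracy $1-\epsilon$ & $\sqrt{n\Lambda}\,\log n$ & $\sqrt{n\Lambda\log(e\Lambda)/\log n}$\\ \hline
\end{tabular}
\caption{Factors up to constants, for unrestricted curvature. Here $\Lambda=1+\log(k/\epsilon)$, and $n$ is the size of the ground set (for graphs, the number of edges).}
\label{tab}
\end{table}

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Model and parameters:} Functions are given by value oracles with rational values. Logarithms are natural. We assume that $n$ exceeds an absolute constant, since otherwise we can enumerate all sets. Fix an integer $L$ with $\log n\le L\le n^{1/250}$, and put
\[
t=\sqrt{n/L},\qquad s_0=\sqrt{nL},\qquad K=L^3 .
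\]
An algorithm is \emph{efficient} if its running time is $e^{O(L)}$ times a polynomial in $k$, $l$, $\log(1/\epsilon)$ and the bit length of the input and oracle values. For $L=\lceil\log n\rceil$ this is polynomial time, and $t\le\sqrt{n/\log n}$.

\smallskip\noindent\textbf{Normalization:} Let $X^*$ be an optimum of one of the minimization problems. If $F(X^*)=0$, it suffices to look at the elements with $F(e)=0$. Otherwise $F(e)\le F(X^*)\le nF(e)$ for the costliest $e\in X^*$. So one of $O(n\log n)$ numbers $2^qF(e)$ lies in $[F(X^*),2F(X^*)]$. We try each guess, stop runs that exceed their time bound, and keep the best output that meets the covering requirement.

After dividing by the right guess, $F(X^*)\le1$, and $X^*$ lies in $V_{\le}=\{e:F(e)\le 1\}$. Replace every function $\phi(X)$ by $\phi(X\cap V_{\le})$, and intersect the output with $V_\le$. We may then assume
\begin{equation}\label{eq:norm}
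F(X^*)\le 1\qquad\text{and}\qquad F(e)\le1\ \text{ for all } e\in V,
\end{equation}
and a feasible set of cost $\alpha$ is a $2\alpha$-approximation.

\smallskip\noindent\textbf{The Lov\'asz extension:} For $x\ge0$ let $\hat f(x)=\int_0^\infty f(\{e:x_e\ge\theta\})\,d\theta$, and let $\hat F=\max_i\hat f_i$. For a polymatroid function $f$, the extension is monotone, convex and positively homogeneous~\cite{lovasz}. It is therefore subadditive, and it is $1$-Lipschitz in the $\ell_1$ norm if all $f(e)\le1$. Monotonicity of $f$ gives
\begin{equation}\label{eq:level}
f(\{e:x_e\ge\theta\})\le \hat f(x)/\theta .
\end{equation}
The greedy algorithm separates over the sublevel sets of $\hat F$~\cite{edmonds}. So linear optimization over their intersections with boxes, and Euclidean projection onto these, take polynomial time~\cite{gls}. (The projection is a rational point of polynomial size, so it can be recovered exactly from a close approximation.)

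\smallskip\noindent\textbf{Modular lower bounds and convolution:} Let $h$ be a polymatroid function. Order a set $O$, and let $v_e$ be the gain of $e$ over its predecessors. This \emph{greedy vector} satisfies $v(O)=h(O)$ and $v(U)\le h(U)$ for $U\subseteq O$. The function $T\mapsto\min_{U\subseteq T}\{h(U)+|T\setminus U|\}$ is again a polymatroid function~\cite{edmonds}, and it can be evaluated by submodular minimization~\cite{gls}.

\smallskip\noindent\textbf{Concentration:} Let $Z$ be a function of $M$ independent variables, each of which can change it by at most $c$. McDiarmid's inequality~\cite{mcd} bounds each of $\Pr[Z\ge \E Z+u]$ and $\Pr[Z\le\E Z-u]$ by $\exp(-2u^2/(Mc^2))$.

\smallskip\noindent\textbf{A soft maximum:} Let $B=3s_0/K$. If $\log l\le L^2$, define $\Phi(X)=B\log\sum_i e^{f_i(X)/B}$. Otherwise define $\Phi=F$. In both cases, since $0\le f_i(T\mid X)\le f_i(T)$,
\begin{equation}\label{eq:phi1}
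F\le\Phi,\qquad \Phi(\emptyset)\le 3t,\qquad 0\le\Phi(T\mid X)\le F(T).
\end{equation}
In the first case, let $\mu$ be the probability vector with $\mu_i$ proportional to $e^{f_i(X)/B}$. Since $e^y\le1+2y$ on $[0,1]$,
\begin{equation}\label{eq:phi2}
F(T)\le B\quad\Longrightarrow\quad \Phi(T\mid X)\le B\log\sum_i\mu_ie^{f_i(T)/B}\le2\sum_i\mu_if_i(T).
\end{equation}
The algorithm only compares increments of $\Phi$ with numbers larger than $1/L$. Doing so with finite precision affects only constants, and we ignore this issue.

\section{\submin}

A \emph{submodular cover constraint} is a family $\mathcal C=\{X:g(X)=g(V)\}$ for a nonzero polymatroid function $g$. A \emph{knapsack constraint} is $w(X)\ge c$ with nonnegative modular $w$.

\begin{theorem}\label{thm:min}
For every $l$, \submin{} has an efficient randomized algorithm that attains the following factors with probability at least $1-e^{-n}$.
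\begin{enumerate}
\item[(a)] For a submodular cover constraint with integer-valued $g$, the factor is $O(t\sqrt{\Lambda\log(e\Lambda)})$, where $\Lambda=1+\log d$ and $d=\max_e g(e)$.
\item[(b)] For cardinality, knapsack, matroid base, spanning tree and edge cover constraints, the factor is $O(t)$.
\end{enumerate}
The hidden constants are absolute. In particular, (b) gives $O(\sqrt{n/\log n})$ in polynomial time.
\end{theorem}

We first discuss hardness. We then prove three auxiliary results, which shrink the optimum, find cheap sets when all gains are equal, and extend this to arbitrary gains.

\subsection{Hardness of \submin}

With polynomially many queries, no factor $o(\sqrt{n/\log n})$ is possible for one cost and a cardinality constraint~\cite{sf}. The same construction gives the lower bound $\Omega(t)$ for $e^{O(L)}$ queries (see Theorem~\ref{thm:hard}). Part (b) is therefore optimal for cardinality, knapsack and matroid base constraints. It also shows that the hardness written as $\sqrt n$ in~\cite{iyer19} must be read up to a logarithmic factor.

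\subsection{Shrinking the Optimum}

\begin{lemma}\label{lem:shrink}
Given $U\subseteq V$ and an integer $s\ge1$, one can find in polynomial time a set $H\subseteq U$ with $F(H)\le2|U|/s$, such that $|(X\cap U)\setminus H|\le s$ whenever $F(X)\le1$.
\end{lemma}
\begin{proof}
Start with $y=0$, and let $H=\{e:y_e\ge1\}$ throughout. Maximize $\|x\|_1$ over the $x\in[0,1]^V$ that are supported on $U\setminus H$ and have $\hat F(x)\le1$. If the maximum exceeds $s$, add $x$ to $y$ and repeat. No coordinate of $y$ exceeds $2$, so there are at most $2|U|/s$ additions. By \eqref{eq:level} and subadditivity, $F(H)\le\hat F(y)\le2|U|/s$. The indicator vector of $(X\cap U)\setminus H$ is feasible in the last program, so this set has at most $s$ elements.
\end{proof}

So at cost $2t$ we can ensure that at most $s_0=tL$ optimal elements are missing. It remains to gain the value of about $L$ such elements per unit of cost.

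\subsection{Stratified Sampling Algorithm}\label{sec:core}

\begin{proposition}\label{prop:core}
Assume \eqref{eq:norm} and $\log l\le L^2$. Let $\rho$ be a polymatroid function with $\rho(e)\le1$ for all $e$. Let $m$ and $a$ be positive integers with
\begin{equation}\label{eq:ma}
n^{1/5}\le m\le s_0,\qquad a\,(1+\log(s_0/m))\le4L .
\end{equation}
Suppose that some set $O$ has $|O|=\rho(O)=m$ and $F(O)\le1$. Then for every $X\subseteq V$, with probability at least $e^{-21L}$, Algorithm~\ref{alg} lists a set $T$ with
\[
\rho(T)\ge\tfrac18\qquad\text{and}\qquad\Phi(T\mid X)\le108\,\rho(T)/a .
\]
\end{proposition}

The idea is as follows. If a sample contains $a$ elements of $O$, the Lov\'asz relaxation on the sample gains $\Omega(a)$ at unit cost. A random level set of its solution then has the right expected cost for each $f_i$. However, a low level set can consume the whole budget, so independent random thresholds do not control $l$ costs.

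We therefore treat high and low levels separately. High level sets are cheap, and \eqref{eq:phi2} applies to them. For the low levels we use each of $K$ thresholds exactly once, each on a fresh sample. On a common sample these $K$ costs would sum to at most the Lov\'asz extension. We show that this survives resampling, up to a constant factor, if the fractional solution is a stable function of the sample. A regret argument then shows that one of the two kinds of level makes progress.

Put $M=\lfloor m/16\rfloor$, $N=36M/a$ and $R=K^2$. By \eqref{eq:ma} we have $a\le4L$ and $M\ge m/32\ge L^{50}/32$. As $L$ is large,
\begin{equation}\label{eq:large}
a\le M,\qquad 4K^3M^{3/4}\le N,\qquad e^{-M/(8K^2)}\le\tfrac14e^{-20L},\qquad RlKe^{-K}\le\tfrac1{2K}.
\end{equation}

A \emph{sample} is a sequence $A\in V^M$. Let $\delta(A,A')$ denote Hamming distance. For a set of positions $J\subseteq[M]$ let $A(J)=\{A_j:j\in J\}$. Then $f_i^A(J)=f_i(A(J))$ is a polymatroid function on $[M]$. Let $\hat F^A=\max_i\hat f_i^A$. For $Y\subseteq V$ define
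\[
D^A=\{z\in[0,K]^M:\hat F^A(z)\le N\},\qquad
w^{A,Y}_j=\rho\bigl(A_j\mid Y\cup\{A_1,\dots,A_{j-1}\}\bigr)\in[0,1].
\]

\begin{algorithm}[h]
\caption{Stratified sampling, with input $\rho$, $m$, $a$}\label{alg}
\begin{algorithmic}[1]
\FOR{$r=1,\dots,R$}
\STATE For any sample $A$, let $z^r(A)$ denote the Euclidean projection of $\sum_{q<r}w^{A,Y_q}$ onto $D^A$.
\STATE Draw fresh independent uniform samples $A^1,\dots,A^K$.
\STATE $T^b\leftarrow A^b(\{j:z^r_j(A^b)\ge b\})$ for $b=1,\dots,K$, and $Y_r\leftarrow T^1\cup\dots\cup T^K$.
\ENDFOR
\STATE Draw a fresh uniform sample $A$, and let $\bar w^A=\frac1R\sum_r w^{A,Y_r}$.
\STATE Let $x$ maximize $\ip{\bar w^A}{x}$ subject to $x\in[0,1]^M$ and $\hat F^A(x)\le1$.
\STATE List $Y_1,\dots,Y_R$ and the distinct sets $T_\theta=A(\{j:x_j\ge\theta\})$ for $0<\theta\le1$.
\end{algorithmic}
\end{algorithm}

The map $z^r$ is evaluated on only $K$ samples, so the algorithm runs in polynomial time. We prove four lemmas about it.

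\begin{lemma}\label{lem:w}
The vector $w^{A,Y}$ is nonincreasing in $Y$, and
\[
\sum_{j\in J}w_j^{A,Y}\le\rho(A(J)\mid Y)\le\rho(A(J)),\qquad \|w^{A,Y}-w^{A',Y}\|_1\le3\,\delta(A,A').
\]
\end{lemma}
\begin{proof}
Monotonicity is submodularity of $\rho$. For the first inequality, delete the entries at positions outside $J$ from each context. This can only increase the gains, which then telescope.

For the last inequality it suffices to change one position $p$. Weight $p$ changes by at most $1$, and earlier weights do not change. Let $C=Y\cup\{A_j:j<p\}$ and $S=\{A_j:j>p\}$. Omitting position $p$ does not decrease any later weight. It raises their sum by
\[
\rho(S\mid C)-\rho(S\mid C\cup A_p)=\rho(A_p\mid C)-\rho(A_p\mid C\cup S)\le1 .
\]
The same holds for $A'$, so the later weights of $A$ and $A'$ are at $\ell_1$ distance at most $2$.
\end{proof}

\begin{lemma}\label{lem:cost}
For each $r$, $\Pr[F(Y_r)>3N]\le lKe^{-K}$.
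\end{lemma}
\begin{proof}
Fix $Y_1,\dots,Y_{r-1}$, so that $z^r$ is a fixed map.

\emph{Stability.} Let $A$ and $A'$ differ on a set $E$ of $\delta$ positions. Let $z=z^r(A)$ and $z'=z^r(A')$ be the projections of $W,W'\in[0,R]^M$. By Lemma~\ref{lem:w}, $\|W-W'\|_1\le3\delta R$. Let $\tilde z$ be $z'$ with its coordinates in $E$ set to zero. Then $\hat F^A(\tilde z)=\hat F^{A'}(\tilde z)\le N$, so $\tilde z\in D^A$. As $z$ is a projection, $\ip{W-z}{\tilde z-z}\le0$. Hence
\[
\ip{W-z}{z'-z}\le\ip{W-z}{z'-\tilde z}\le\delta RK .
\]
By symmetry, $\ip{W'-z'}{z-z'}\le\delta RK$. Adding the two inequalities gives
\begin{equation}\label{eq:stable}
\|z-z'\|_2^2\le2\delta RK+K\|W-W'\|_1\le5\delta K^3 .
\end{equation}

\emph{The cost of one level.} For $i\in[l]$ and $b\in[K]$ define
\[
\pi_{i,b}(A)=\int_{b-1}^{b}f_i^A(\{j:z^r_j(A)\ge\theta\})\,d\theta .
\]
Since $f_i$ is monotone and $z^r(A)\in D^A$,
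\begin{equation}\label{eq:slices}
f_i(T^b)\le\pi_{i,b}(A^b),\qquad \sum_{b=1}^K\pi_{i,b}(A)\le N\ \text{ for every }A .
\end{equation}
Also, $\pi_{i,b}(A)$ is the value of $\hat f_i^A$ at the vector with coordinates $\min\{1,\max\{0,z_j^r(A)-b+1\}\}$. This expression is $1$-Lipschitz in $z^r(A)$ for the $\ell_1$ norm. By \eqref{eq:norm}, $|f_i^A(J)-f_i^{A'}(J)|\le\delta$ for every $J$. So \eqref{eq:stable} and $\delta\le M$ give
\begin{equation}\label{eq:holder}
|\pi_{i,b}(A)-\pi_{i,b}(A')|\le\delta+\sqrt M\,\|z-z'\|_2\le4\sqrt{\delta MK^3}.
\end{equation}

\emph{Concentration.} By Markov's inequality, the set $\{A:\pi_{i,b}(A)\le2\E\pi_{i,b}\}$ has probability at least $1/2$. Let $Z(A)$ be the Hamming distance from $A$ to this set. McDiarmid's inequality gives $\frac12\le\Pr[Z=0]\le\exp(-2(\E Z)^2/M)$, so $\E Z\le\sqrt M$. A second application gives $\Pr[Z>K\sqrt M]\le e^{-2(K-1)^2}\le e^{-K}$. By \eqref{eq:holder} and a union bound, with probability at least $1-lKe^{-K}$,
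\[
\pi_{i,b}(A^b)\le2\E\pi_{i,b}+4K^2M^{3/4}\qquad\text{for all } i \text{ and } b .
\]
On this event, subadditivity, \eqref{eq:slices} and \eqref{eq:large} give $f_i(Y_r)\le2N+4K^3M^{3/4}\le3N$ for every $i$.
\end{proof}

The next lemma says that if the sets $Y_r$ gain little, then so do the low levels of \emph{every} fractional solution. Let $\val(A)=\max_{z\in D^A}\ip{\bar w^A}{z}$.

\begin{lemma}\label{lem:val}
Over all the randomness of Algorithm~\ref{alg}, $\E\val(A)\le2M+\frac1R\sum_r\E\rho(Y_r)$.
\end{lemma}
\begin{proof}
Fix $A$ and all $Y_r$. Let $\Psi(W)=\max_{y\in D^A}\{\ip Wy-\frac12\|y\|_2^2\}$. The maximizer is the projection $z$ of $W$. For every $y\in D^A$ and $w\in[0,1]^M$,
\[
\ip Wy-\tfrac12\|y\|_2^2\le\Psi(W)-\tfrac12\|y-z\|_2^2,\qquad
\ip wy\le\ip wz+\tfrac M2+\tfrac12\|y-z\|_2^2 .
\]
Adding these gives $\Psi(W+w)\le\Psi(W)+\ip wz+M/2$. We sum over the rounds and use $\Psi(0)=0$ and $\Psi(R\bar w^A)\ge R\val(A)-MK^2/2$. As $R=K^2$, we obtain
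\begin{equation}\label{eq:regret}
\val(A)\le M+\frac1R\sum_r\ip{w^{A,Y_r}}{z^r(A)} .
\end{equation}

Now fix $r$ and condition only on $Y_1,\dots,Y_{r-1}$. Let $U=T^1\cup\dots\cup T^{b-1}$ in round $r$. The pairs $(A^b,U)$ and $(A,U)$ have the same distribution, and $U\subseteq Y_r$. By Lemma~\ref{lem:w},
\[
\E\rho(T^b\mid U)\ge\E\!\!\sum_{j:\,z^r_j(A^b)\ge b}\!\! w_j^{A^b,U}
=\E\!\!\sum_{j:\,z^r_j(A)\ge b}\!\! w_j^{A,U}
\ge\E\!\!\sum_{j:\,z^r_j(A)\ge b}\!\! w_j^{A,Y_r}.
\]
Sum over $b$. The left side telescopes, and on the right, position $j$ is counted $\lfloor z_j^r(A)\rfloor$ times. Thus $\E\rho(Y_r)\ge\E\ip{w^{A,Y_r}}{z^r(A)}-M$. Together with \eqref{eq:regret}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:luck}
Fix $Y_1,\dots,Y_R$ with $\rho(Y_r)\le M$ for all $r$. Then $\Pr_A[\ip{\bar w^A}{x}\ge a/2]\ge\frac12e^{-20L}$.
\end{lemma}
\begin{proof}
Let $J=\{j:A_j\in O\}$. Since $F(O)\le1$, the indicator vector of $J$ is a candidate for $x$. So it suffices to bound the probability of the event
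\[
G=\Bigl\{A:\ \sum_{j\in J}\bar w_j^A\ge a/2\ \text{ and }\ |J|\le a+4Mm/n\Bigr\}.
\]
Consider a second distribution on samples. Choose a uniform $a$-subset $I$ of $[M]$. Then draw the entries independently, uniformly from $O$ for $j\in I$ and uniformly from $V$ otherwise.

Let $j\in I$, and condition on $I$ and the earlier entries. The context $C=Y_r\cup\{A_1,\dots,A_{j-1}\}$ has $\rho(C)\le2M\le m/8$. So the conditional mean of $w_j^{A,Y_r}$ is
\[
\frac1m\sum_{e\in O}\rho(e\mid C)\ge\frac{\rho(O)-\rho(C)}m\ge\frac78 .
\]
The nonnegative variables $a-\sum_{j\in I}\bar w^A_j$ and $|J|-a$ therefore have means at most $a/8$ and $Mm/n$. By Markov's inequality, $G$ has probability at least $1/2$ under the second distribution.

At any $A\in G$, the ratio of the second distribution to the uniform one is
\[
\binom{|J|}a\binom Ma^{-1}\Bigl(\frac nm\Bigr)^a\le\Bigl(\frac{|J|\,n}{Mm}\Bigr)^a\le\Bigl(4+\frac{an}{Mm}\Bigr)^a\le\Bigl(132\,\frac{s_0^2}{m^2}\Bigr)^a\le e^{20L}.
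\]
Here we used $a\le4L$, $M\ge m/32$, $132\le e^5$ and \eqref{eq:ma}. The lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $p$ be the probability that $\rho(Y_r)>M$ for some $r$.

\textbf{Case I, $p\ge1/K$:} By Lemma~\ref{lem:cost} and \eqref{eq:large}, with probability at least $1/(2K)\ge e^{-21L}$, some $Y_r$ has $\rho(Y_r)>M$ and $F(Y_r)\le3N=108M/a$. By \eqref{eq:phi1}, this set is as required.

\textbf{Case II, $p<1/K$:} We always have $\rho(Y_r)\le|Y_r|\le KM$, so $\E\rho(Y_r)\le2M$. Lemma~\ref{lem:val} gives $\E\val(A)\le4M$. Hence, with probability at least $\frac12-\frac1K\ge\frac14$, the sets $Y_r$ satisfy both $\max_r\rho(Y_r)\le M$ and $\E_A\val(A)\le8M$. Fix such sets.

Changing one entry of $A$ changes $\val(A)$ by at most $4K$. Indeed, setting that coordinate of the maximizer to zero makes it feasible for the new sample and loses at most $K$. The change of weights loses at most $3K$, by Lemma~\ref{lem:w}. So McDiarmid's inequality gives $\Pr_A[\val(A)>9M]\le e^{-M/(8K^2)}$. By Lemma~\ref{lem:luck} and \eqref{eq:large}, with probability at least $\frac14e^{-20L}$,
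\[
\val(A)\le9M\qquad\text{and}\qquad\ip{\bar w^A}{x}\ge a/2 .
\]
The overall probability of this outcome is at least $e^{-20L}/16\ge e^{-21L}$.

Let $\tau=K/N$. The vector with coordinates $N\min(x_j,\tau)$ lies in $D^A$. Thus $\sum_j\bar w_j^A\min(x_j,\tau)\le9M/N=a/4$. It follows that $\tau<1$ and, by Lemma~\ref{lem:w},
\[
\int_\tau^1\rho(T_\theta)\,d\theta\ge\sum_j\bar w^A_j\max(x_j-\tau,0)\ge a/4 .
\]
For $\theta\ge\tau$, \eqref{eq:level} gives $F(T_\theta)\le N/K\le B$, because $N\le36M\le3s_0$. So \eqref{eq:phi2} gives
\[
\int_\tau^1\Phi(T_\theta\mid X)\,d\theta\le2\sum_i\mu_i\hat f_i^A(x)\le2 .
\]
Hence some $\theta$ has $\rho(T_\theta)-\frac a{16}\Phi(T_\theta\mid X)\ge a/8$, and this $T_\theta$ is as required.
\end{proof}

\subsection{Greedy Algorithm for Submodular Cover Constraints}\label{sec:greedy}

For $0<s\le s_0$ define
\[
\eta(s)=\frac{L}{1+\log(s_0/s)},\qquad \chi(s)=\frac{s}{\eta(s)} .
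\]
Both functions are increasing, and $1\le\eta(s)\le L$ for $s\ge1$.

\begin{lemma}\label{lem:step}
Assume \eqref{eq:norm}. Let $h$ be a polymatroid function and $s\le s_0$ a positive integer. Suppose that some set $O$ has $|O|\le s$, $h(O)\ge s$ and $F(O)\le1$. Given $X$, one can efficiently find a set $T$ such that
\begin{enumerate}
\item[(i)] $h(T)\ge1/16$ and $\Phi(T\mid X)\le216\,h(T)/\eta(s)$, or
\item[(ii)] $h(T)\ge s$ and $\Phi(T\mid X)\le1$.
\end{enumerate}
The failure probability can be made $e^{-q}$ at the price of a factor $q$ in time.
\end{lemma}
\begin{proof}
Write $\eta=\eta(s)$.

\textbf{Case I, $s<n^{1/4}$ or $\log l>L^2$:} The first condition gives $\eta\le4L/\log n$, so $n^\eta\le e^{4L}$. The second gives $n^\eta\le e^{L^2}<l$. So we can efficiently maximize $h(T)$ over all $T$ with $|T|\le\lceil\eta\rceil$ and $F(T)\le1$. If $s\le\eta$, then $O$ is a candidate and (ii) holds. Otherwise $O$ is a union of at most $2s/\eta$ candidates. Then $h(T)\ge\eta/2$, and (i) holds.

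\textbf{Case II, $s\ge n^{1/4}$ and $\log l\le L^2$:} A singleton with $h(e)\ge\eta$ satisfies (i), so assume that there is none. Let $v$ be a greedy vector of $h$ on $O$. For $j\ge0$ let $O_j=\{e\in O:v_e\ge2^{j-1}\}$. Since $v_e\le\frac12+\sum_{j:\,e\in O_j}2^{j-1}$,
\[
\sum_{j\ge0}2^{j-1}|O_j|\ge\frac s2=\sum_{j\ge0}2^{j-1}\cdot\frac{4^{-j}s}2 .
\]
So some $j$ has $|O_j|\ge m:=\lceil4^{-j}s/2\rceil$. As $O_j$ is nonempty, $2^j<2\eta$. Put $a=\lceil2^{-j}\eta\rceil\le2^{1-j}\eta$. Then $s_0\ge m\ge n^{1/4}/(8L^2)\ge n^{1/5}$, and
\[
a\,(1+\log(s_0/m))\le2^{1-j}\eta\,(2j+2)(1+\log(s_0/s))=4L\,(j+1)2^{-j}\le4L .
\]
So \eqref{eq:ma} holds. Define
\[
\rho(T)=\min_{U\subseteq T}\{2^{1-j}h(U)+|T\setminus U|\}.
\]
Then $\rho(e)\le1$ and $\rho\le2^{1-j}h$. For $U\subseteq O_j$ we have $h(U)\ge v(U)\ge2^{j-1}|U|$, so $\rho$ equals cardinality on subsets of $O_j$. Proposition~\ref{prop:core} therefore applies with any $m$-subset of $O_j$. The set it provides has $h(T)\ge2^{j-1}/8\ge1/16$ and
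\[
\Phi(T\mid X)\le\frac{108\cdot2^{1-j}h(T)}{2^{-j}\eta}=\frac{216\,h(T)}\eta .
\]
We run Algorithm~\ref{alg} $\lceil qe^{21L}\rceil$ times for each $j$ with $2^j<2\eta$, and test (i) on every listed set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}(a)]
Assume \eqref{eq:norm}. Put $u=\sqrt{\Lambda\log(e\Lambda)}$ and $s=\lfloor s_0/u\rfloor$. If $s=0$, then $F(V)\le n=ts_0\le tu$, and we return $V$. Otherwise $s\ge s_0/(2u)$. Since $1\le u\le\Lambda$,
\begin{equation}\label{eq:balance}
\frac{2n}s\le4tu,\qquad \Lambda\chi(s)\le\Lambda\chi(s_0/u)=\frac{t\Lambda(1+\log u)}u\le tu .
\end{equation}
Apply Lemma~\ref{lem:shrink} to $V$ and $s$, and start from $X=H$. Then $\Phi(X)\le3t+4tu$ and $|X^*\setminus X|\le s$. The \emph{deficit} $\gamma=g(V)-g(X)=g(X^*\setminus X\mid X)$ is initially at most $ds$.

While $\gamma>0$, let $s'=\min(s,\gamma)$. A greedy vector of $g(\cdot\mid X)$ on $X^*\setminus X$ is integral and sums to $\gamma$. So its support $O$ has $|O|\le s'$, $g(O\mid X)=\gamma$ and $F(O)\le1$. Apply Lemma~\ref{lem:step} to $h=(s'/\gamma)\,g(\cdot\mid X)$ and $s'$, and add the resulting set $T$ to $X$.

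Outcome (ii) ends the process and raises $\Phi$ by at most $1$. In outcome (i), the deficit falls by $\Delta=g(T\mid X)\ge\gamma/(16s)$, so there are $O(s\log(2ds))$ steps. Moreover,
\[
\Phi(T\mid X)\le216\,\Delta\,\varphi(\gamma),\qquad\text{where }\ \varphi(y)=\chi(\min(s,y))/y .
\]
The function $\varphi$ is nonincreasing. So the sum of $\Delta\varphi(\gamma)$ over all steps is at most
\[
\int_0^{ds}\varphi(y)\,dy=\frac{s\,(2+\log(s_0/s))}L+\chi(s)\log d\le2\Lambda\chi(s).
\]
By \eqref{eq:balance}, the final set has $F(X)\le\Phi(X)\le3t+4tu+432tu+1=O(tu)$. A polynomially large $q$ in Lemma~\ref{lem:step} makes the total failure probability at most $e^{-n}$.
\end{proof}

\subsection{Bounds for the Individual Constraints}

\begin{proof}[Proof of Theorem~\ref{thm:min}(b)]
\textbf{Matroids and edge covers:} For a matroid, let $g$ be the rank function, so $d=1$. Part (a) returns a spanning set, and any base inside it costs no more. This includes cardinality constraints and spanning trees. For edge covers, let $g$ count the covered vertices, so $d\le2$.

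\textbf{Knapsack:} We reduce to $e^{O(L)}$ matroid instances. Assume \eqref{eq:norm}, and let $p=\lceil t\rceil$. Lemma~\ref{lem:shrink} with $s=pL$ gives a set $H$ with $F(H)\le2t$ such that $O=X^*\setminus H$ has at most $pL$ elements. It suffices to find $Y\subseteq V\setminus H$ with $w(Y)\ge w(O)$ and $F(Y)=O(t)$.

Let $U$ consist of the $pL$ heaviest elements of $V\setminus H$, or of all of them if there are fewer. Then $w(U)\ge w(O)$. Lemma~\ref{lem:shrink}, applied to $U$ and $p$, gives $H'\subseteq U$ with $F(H')\le2L\le2t$ and $|(O\cap U)\setminus H'|\le p$. If $|U\setminus H'|\le3p$, take $Y=U$.

Otherwise let $P$ consist of the $3p$ heaviest elements of $U\setminus H'$, and let $\omega$ be the least weight in $U$. The heaviest $p$ elements of $P$ weigh at least as much as $(O\cap U)\setminus H'$. Hence
\begin{equation}\label{eq:spare}
w(H'\cup P)\ge w(O\cap U)+2p\omega .
\end{equation}
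All weights in $V'=V\setminus(H\cup U)$ are at most $\omega$. For $j\in[L]$ let
\[
V_j=\{e\in V':w(e)\ge j\omega/L\},\qquad n_j=p\lfloor|O\cap V_j|/p\rfloor .
\]
The sequence $(n_j/p)$ is nonincreasing with values in $\{0,\dots,L\}$. There are at most $4^L$ such sequences, and we try them all.

Put $n_{L+1}=0$ and create $n_j-n_{j+1}$ slots adjacent to the elements of $V_j$. By Hall's theorem, a set $Y'\subseteq V'$ can fill all the slots exactly when $|Y'\cap V_j|\ge n_j$ for every $j$. For the right sequence, $O\cap V'$ is such a set, so these are the spanning sets of a transversal matroid. The matroid case gives one of them with $F(Y')=O(t)$. Then
\[
w(Y')\ge\frac\omega L\sum_jn_j\ge\frac\omega L\sum_j|O\cap V_j|-p\omega\ge w(O\cap V')-\frac{\omega|O|}L-p\omega\ge w(O\cap V')-2p\omega .
\]
By \eqref{eq:spare}, the set $Y=H'\cup P\cup Y'$ has $w(Y)\ge w(O)$. Its cost is at most $2t+3p+O(t)=O(t)$.
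\end{proof}

\section{\scsc{} and \scsk}

Let $0<\epsilon\le1/4$. An $(\alpha,1-\epsilon)$-approximation for a feasible instance of \scsc{} is a set $X$ with $F(X)\le\alpha F(X^*)$ and $g_j(X)\ge(1-\epsilon)c_j$ for all $j$. A $(1-\epsilon,\alpha)$-approximation for \scsk{} has at least $1-\epsilon$ times the optimal value, and $f_i(X)\le\alpha b_i$ for all $i$. We may assume that all $b_i$ and $c_j$ are positive.

\subsection{Hardness of \scsc{} and \scsk}

To assess our factors, we record a lower bound that is explicit in the number of queries and in $\epsilon$. It pairs the cost function of Svitkina and Fleischer~\cite{sf} with a utility in the style of Mirrokni, Schapira and Vondr\'ak~\cite{msv}.

\begin{theorem}\label{thm:hard}
Let $\lambda=\log(1/\epsilon)$ and $b=\lceil\log(4Q+4)\rceil$, and suppose that $256b\lambda\le n$. Consider a randomized algorithm that makes at most $Q$ queries and succeeds with probability at least $1/2$. For either problem, even with $k=l=1$, its factor is $\alpha=\Omega(\sqrt{n\lambda/b})$. For \submin{} with $l=1$ and a cardinality constraint, its factor is $\Omega(\sqrt{n/b})$.
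\end{theorem}
\begin{proof}
Let $s=\lfloor\sqrt{bn/(64\lambda)}\rfloor\ge2b$, $\ell=\lceil s\lambda\rceil$ and $\beta=1-1/s$. Let $\psi(j)=\beta^j$ for $j\le b$, and $\psi(j)=\beta^b\max\{0,1-(j-b)/s\}$ for $j\ge b$. For $S\subseteq V$ define
\begin{align*}
f_S(X)&=\min\{\ell,\ |X\setminus S|+\min(|X\cap S|,b)\},\\
g_S(X)&=\min\{1-\epsilon,\ 1-\psi(|X\cap S|)\,\beta^{|X\setminus S|}\}.
\end{align*}
Both $\psi(j)$ and $\psi(j)-\psi(j+1)$ are nonnegative and nonincreasing. So $f_S$ and $g_S$ are truncations of polymatroid functions, and hence are polymatroid functions. Let $S$ be a uniform set of size $2s$. Then $f_S(S)=b$ and $g_S(S)=1-\epsilon$. We use the target $1-\epsilon$ for \scsc{} and the budget $b$ for \scsk.

Fix $X$ and a subset $X'\subseteq X$ of size $\min(|X|,\ell+b)\le4s\lambda$. If $|X'\cap S|\le b$, then $f_S(X)=f_\emptyset(X)$ and $g_S(X)=g_\emptyset(X)$. This is immediate when $X'=X$. Otherwise $|X\setminus S|\ge\ell$, and all four values equal their caps. Also,
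\[
\Pr[|X'\cap S|\ge b]\le\binom{|X'|}b\Bigl(\frac{2s}n\Bigr)^b\le\Bigl(\frac{8es^2\lambda}{bn}\Bigr)^b\le e^{-b}.
\]
Apply this to the queries and the output of the run on $(f_\emptyset,g_\emptyset)$. With probability at least $3/4$, the run on $(f_S,g_S)$ is identical, and its output $X$ has the same values in both instances. With positive probability it is also successful.

In that event $e^{-2|X|/s}\le\beta^{|X|}\le2\epsilon\le e^{-\lambda/2}$, so $f_S(X)\ge s\lambda/4$. Hence $\alpha\ge s\lambda/(4b)=\Omega(\sqrt{n\lambda/b})$. For the last claim, take $\epsilon=1/4$ and the constraint $|X|\ge s$. The same argument gives $\alpha\ge s/b$.
\end{proof}

\subsection{Approximation Algorithms for Submodular Costs and Utilities}

\begin{theorem}\label{thm:cover}
Let $k$ and $l$ be arbitrary. There are efficient randomized algorithms with the following guarantees, each with probability at least $1-e^{-n}$, where $\alpha=O(t\sqrt{\Lambda\log(e\Lambda)})$.
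\begin{enumerate}
\item[(a)] With $\Lambda=1+\log(k/\epsilon)$, an $(\alpha,1-\epsilon)$-approximation for \scsc{} and a $(1-\epsilon,\alpha)$-approximation for \scsk.
\item[(b)] If all $g_j$ and $c_j$ are integral, a feasible $\alpha$-approximation for \scsc, with $\Lambda=1+\log\max_e\sum_j\min(g_j(e),c_j)$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:hard}, part (a) is optimal for fixed $k$ and $\epsilon$. For $k\le1/\epsilon\le e^{\sqrt n}$, it is within a factor $O(\sqrt{\log\log(1/\epsilon)})$ of optimal. The corresponding ellipsoidal bound for part (b) in~\cite{iyer19} is $O(l\Lambda\sqrt n\log n)$.

\begin{proof}
Part (b) is Theorem~\ref{thm:min}(a) for $g=\sum_j\min(g_j,c_j)$. We prove (a).

\textbf{\scsc:} Assume \eqref{eq:norm}, and let $g=\sum_j\min(g_j/c_j,1)$, so that $g(X^*)=g(V)=k$. Choose $u$, $s$ and the starting set as in Section~\ref{sec:greedy}, returning $V$ if $s=0$. While the deficit $\gamma=k-g(X)$ exceeds $\epsilon$, apply Lemma~\ref{lem:step} to $h=(s/\gamma)\,g(\cdot\mid X)$ and $s$, and add $T$ to $X$. The hypothesis of the lemma holds with $O=X^*\setminus X$.

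Outcome (ii) again ends the process at cost at most $1$. In outcome (i), the deficit falls by $\Delta\ge\gamma/(16s)$, and $\Phi$ rises by at most $216\chi(s)\Delta/\gamma$. So there are $O(s\Lambda)$ steps. In the last step $\Delta/\gamma\le1$. In the others $\Delta/\gamma\le\log(\gamma/(\gamma-\Delta))$, and these terms sum to at most $\log(k/\epsilon)$. By \eqref{eq:balance}, the final set has
\[
F(X)\le3t+4tu+216\Lambda\chi(s)+1=O(tu).
\]
Each summand of $g$ is at most $1$, so $\gamma\le\epsilon$ implies $g_j(X)\ge(1-\epsilon)c_j$ for every $j$.

\textbf{\scsk:} We search for the target value, as in~\cite{krause,ib,iyer19}. Replace $f_i$ by $f_i/b_i$, and treat elements with $F(e)>1$ as in Section~\ref{sec:pre}. Then \eqref{eq:norm} holds. Let $c^*$ be the optimal value. If $c^*=0$, the empty set suffices.

For a target $c>0$, run the procedure above with all $c_j=c$ and accuracy $\epsilon/2$. Call the run successful if it stops within its time bound and its output meets the cost and covering guarantees. A run with $c\le c^*$ is successful unless Lemma~\ref{lem:step} fails.

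By subadditivity, $g_j(e)\le c^*\le ng_j(e)$ for some pair $(j,e)$. On this interval, $O(\log(n/\epsilon))$ bisection steps find a successful target $c\ge(1-\epsilon/2)c^*$. Its output has value at least $(1-\epsilon)c^*$. We try all pairs and return the best successful output.
\end{proof}

\section{Conclusions}

Under cardinality, knapsack and matroid base constraints, the maximum of any number of monotone submodular costs can be minimized within $O(\sqrt{n/\log n})$ in polynomial time, and this order is best possible. The same holds for \scsc{} and \scsk{} with fixed $k$ and $\epsilon$.

Several questions remain. We do not know whether the factor $\sqrt{\log(e\Lambda)}$ is necessary, and our lower bound does not grow with $k$. The method does not apply to paths, cuts or perfect matchings. It also does not use curvature, so the majorization-minimization bounds of~\cite{iyer19} can still be better for nearly modular costs. Finally, our constants and exponents are large, and a practical algorithm with the same guarantee remains to be found.

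\end{document}
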